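# The Price of Cherry-Picked Demonstrations in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who acts optimally in a stochastic environment can still choose which rollouts to show. We determine what this freedom can cost an inverse reinforcement learning (IRL) agent with $d$ linear features. Suppose the teacher keeps each rollout with a probability between $1/\Gamma$ and $1$, and a rollout contains at most $k$ random transitions. We give a polynomial-time variant of maximum causal entropy IRL that becomes $\epsilon$-optimal after about $d\,\Gamma^{k+1}/\epsilon$ demonstrations. Under the learning with errors (LWE) assumption, no polynomial-time learner improves the exponent $k+1$, although about $d\,\Gamma/\epsilon$ demonstrations suffice with unlimited computation. The gap is exponential in $k$, even though the dynamics are known, planning is easy, and every demonstrated action is optimal. Under subexponential LWE, a teacher who inserts an $\alpha$ fraction of additional optimal demonstrations forces a loss of order $\alpha$ on every efficient learner. This order is tight.

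## 1 Introduction

An IRL agent learns a task by finding a reward that explains an expert's behavior. The standard methods, including maximum causal entropy IRL (MCE-IRL), match the average features of the demonstrations [Abbeel and Ng, 2004; Ziebart, 2010]. Their guarantees assume that the demonstrations are a fair sample of the expert's rollouts.

A teacher need not supply a fair sample. Kamalaruban et al. [2019] let the teacher choose both the starting state and one of the trajectories that the optimal policy can produce from it. Under a richness condition, their teacher steers a sequential MCE-IRL learner to a target with $O(\log\frac1\epsilon)$ demonstrations. They close by observing that a learner so easily steered is also easily attacked, and they pose the design of a robust MCE-IRL learner as an open problem.

We study this problem for an adversary with a limited version of their teacher's power. It never falsifies a state or an action, and only makes some optimal trajectories more likely to be shown than others. Such selection also happens without malice. A driving school may keep a recording of a near miss more readily than one of an uneventful trip.

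Since every action shown is correct, selection might seem to cost only the data it discards. With unlimited computation, this is true. For efficient learners, we show that the cost is paid again at every random transition.

### 1.1 Overview of Our Approach

The table summarizes the results for a fixed discount factor. It omits logarithms and factors polynomial in $k$.

| | Demonstrations under selection bias $\Gamma$ | Loss under an $\alpha$ fraction of insertions |
|---|---|---|
| Unlimited computation | $d\,\Gamma/\epsilon$ | tends to $0$ |
| Efficient, upper bound | $d\,\Gamma^{k+1}/\epsilon$ | $O(\alpha)$ |
| Efficient, cryptographic lower bound | $\Gamma^{k+1-\delta}$ for every $\delta>0$ | $\Omega(\alpha)$ |

Our learner, RobustMCE, follows the likelihood of the demonstrated actions and multiplies their weight by slightly more than $\Gamma$ after each random transition. The weighted likelihood need not be concave. Its expected gradient nevertheless correlates with the true reward under every admissible selection (Theorem 1).

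The lower bound (Theorem 2) is our main result. Actions that would reveal the reward are hidden among random-looking decoy actions, which are optimal because of concealed rewards further on. Collecting those rewards requires further decoys, so the construction repeats, and each repetition is about $\Gamma$ times rarer. The teacher needs to reweight only the end of a trajectory, so the total bias remains $\Gamma$.

## 2 Problem Setup

### 2.1 Environment

Let $\mathcal M=(\mathcal S,\mathcal A,T,\gamma,P_0,R^E)$ be a finite discounted MDP with $|\mathcal A|\ge2$, and put $h=1/(1-\gamma)$. Features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most $1$. The reward is $R^E=\langle w^E,\phi\rangle$, where $w^E$ belongs to the known set
$$\mathcal W=\{w:\ \|w\|\le W,\ \ |\langle w,\phi(s,a)\rangle|\le1\text{ for all }s,a\},\qquad W\ge 1.$$

The teacher's policy $\pi^E$ is optimal at every state. We write $P$ for the law of its trajectory $\xi=(s_\tau,a_\tau)_{\tau\ge0}$ with $s_0\sim P_0$.

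A pair $(s,a)$ is a *chance move* if $T(\cdot\mid s,a)$ is not a point mass. Let $k\le\infty$ be a known bound on the number of chance moves in a trajectory of $\pi^E$.

### 2.2 Interaction between Learner and Teacher

The learner knows the features and all of $\mathcal M$ except the reward. In round $t=1,\dots,N$, it receives a trajectory $\xi_t\sim Q_t$. The teacher may choose $Q_t$ knowing the learner's algorithm and current state. We consider two kinds of teacher.

- A **$\Gamma$-selective** teacher chooses acceptance probabilities $\kappa_t(\xi)\in[1/\Gamma,1]$ and shows the first accepted rollout. Thus $dQ_t/dP=\kappa_t/\mathbb E_P\kappa_t$.
- An **$\alpha$-inserting** teacher uses $Q_t=(1-\alpha)P+\alpha P'_t$, where $P'_t$ is any law on trajectories that $\pi^E$ can produce.

### 2.3 Learning Objective

Let $\nu^\pi$ be the expected discounted reward of $\pi$ from $P_0$. The learner outputs a policy, or a finite mixture of policies, $\pi^L$. Its loss is
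$$\operatorname{gap}(\pi^L)=\nu^{\pi^E}-\nu^{\pi^L}.$$

A learner is *efficient* if its running time is polynomial in $N$ and in the size of the explicitly listed MDP and features. For running times we fix $\gamma$, compute to polynomially many bits, and discard discounted tails below that precision.

## 3 Selective Teaching Setting

### 3.1 Two Baselines

**Feature matching fails for every $\Gamma>1$.** Consider one decision between two actions, which succeed with probabilities $1/2$ and $1/(1+\Gamma)$. The only feature, which is also the reward, indicates success. The teacher always takes the first action, keeps every failure, and keeps successes with probability $1/\Gamma$. The demonstrations then succeed with probability $1/(1+\Gamma)$. Matching their features selects the action that the teacher never took.

**Unlimited computation suffices.** A learner can instead retain all rewards under which the demonstrated actions are optimal, and minimize its worst loss over them.

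**Proposition 1.** *Suppose each $Q_t$ is supported on trajectories of $\pi^E$ and satisfies $Q_t\ge P/\Gamma$. Then this learner has*
$$\mathbb E\operatorname{gap}(\pi^L)=O\!\left(\frac{h^2\,\Gamma\, d\log(2NW)}{N}\right).$$

This covers selective teachers, and also inserting teachers with $\Gamma=1/(1-\alpha)$. The bound does not involve $k$.

### 3.2 Robust Learner

For $\lambda\in\mathbb R^d$, the soft Bellman policy is $\pi_\lambda(a\mid s)=\exp(Q_\lambda(s,a)-V_\lambda(s))$, where
$$V_\lambda(s)=\log\sum_a e^{Q_\lambda(s,a)},\qquad Q_\lambda(s,a)=\langle\lambda,\phi(s,a)\rangle+\gamma\sum_{s'}T(s'\mid s,a)V_\lambda(s').$$

Choose $\Lambda>\Gamma$ such that $C=\sum_{j=0}^k(\gamma\Lambda)^j$ is finite. Let $n_\tau$ count the chance moves of $\xi$ before step $\tau$, and define
$$u(\lambda,\xi)=\frac1{2hC}\sum_{\tau\ge0}\gamma^\tau\Lambda^{n_\tau}\,\nabla_\lambda\log\pi_\lambda(a_\tau\mid s_\tau).$$

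We feed these vectors to a second-order perceptron update [Cesa-Bianchi et al., 2005].

> **Algorithm 1: RobustMCE**
>
> 1. Set $\Sigma_1=W^{-2}I$ and $b_1=0$.
> 2. For $t=1,\dots,N$:
>    - Set $\lambda_t=N\log|\mathcal A|\cdot\Sigma_t^{-1}b_t$ and compute $\pi_{\lambda_t}$.
>    - Receive $\xi_t$ and set $u_t=u(\lambda_t,\xi_t)$.
>    - Set $\Sigma_{t+1}=\Sigma_t+u_tu_t^\top$ and $b_{t+1}=b_t+u_t$.
> 3. Output the uniform mixture of $\pi_{\lambda_1},\dots,\pi_{\lambda_N}$.

Each round needs one soft planning call, one policy evaluation, and a rank-one matrix update.

## 4 Selective Teaching Setting: Analysis

The proofs are in Appendices A and B.

### 4.1 Convergence of RobustMCE

The increasing weights ensure that any progress the teacher can cancel just before a chance move is recovered just after it.

**Lemma 1.** *Fix $\lambda$ and a $\Gamma$-selective law $Q$, and write $u=u(\lambda,\xi)$. Almost surely, $\|u\|\le1$ and $\langle\lambda,u\rangle\le\frac12\log|\mathcal A|$. Moreover, some $y\ge0$ satisfies*
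$$\operatorname{gap}(\pi_\lambda)\le2hC\Gamma y,\qquad \mathbb E_Q\langle w^E,u\rangle\ge\Big(1-\frac\Gamma\Lambda\Big)y,\qquad \mathbb E_Q\langle w^E,u\rangle^2\le2y.$$

**Theorem 1.** *Put $L_N=1+d\log(1+NW^2)$. Against every $\Gamma$-selective teacher, RobustMCE has the following guarantees.*

*(a) If $k<\infty$ and $\Lambda=\frac{k+2}{k+1}\Gamma$, then*
$$\mathbb E\operatorname{gap}(\pi^L)\le\frac{17\,(k+2)^3\,h\,\Gamma^{k+1}L_N}{N}.$$

*(b) If $\gamma\Gamma<1$ and $\Lambda=\frac{2\Gamma}{1+\gamma\Gamma}$, then for every $k\le\infty$,*
$$\mathbb E\operatorname{gap}(\pi^L)\le\frac{48\,h\,\Gamma L_N}{(1-\gamma\Gamma)^3N}.$$

We next show that the factor $\Gamma^{k+1}$ is necessary for efficient learners.

### 4.2 Concealing a Reward

We use three alternative assumptions, all against nonuniform circuits.

- **LWE** [Regev, 2009]. There are a prime $n\le q\le\operatorname{poly}(n)$ and an error law supported on $|e|<q/8$ with the following property. For a uniform secret $\mathbf s\in\mathbb F_q^n$, independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$ with uniform $\mathbf a$ cannot be distinguished from uniform samples by polynomial-size circuits with nonnegligible advantage.
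- **Subexponential LWE.** For some $\beta>1/2$, circuits of size $2^{n^\beta}$ have advantage at most $2^{-n^\beta}$ in this problem.
- **Local generators** [Goldreich, 2000; Applebaum, 2013]. For every $s$ there is a predicate $f:\{0,1\}^r\to\{0,1\}$ with the following property. For uniform $\mathbf s\in\{0,1\}^n$ and $n^s$ independent, public, uniformly random $r$-tuples $S$ of coordinates, polynomial-size circuits distinguish the bits $f(\mathbf s_S)$ from uniform bits with advantage at most $n^{-\Omega(1)}$.

A *lock scheme* with parameters $(D,B,\rho,F)$ is a randomized encryption of bits with a linear structure. Its key determines a vector $w\in\mathbb R^D$. A ciphertext, called a *lock*, is a list of *options* $x_1,\dots,x_B\in\mathbb R^D$. The options and $w$ have norm at most $F$. The *payoffs* $\langle w,x_j\rangle$ satisfy two conditions:

- In an encryption of $0$, every payoff lies in $[-\rho,0)$.
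- In an encryption of $1$, one *true option* has payoff $1$, and the others lie in $[-\rho,0)$.

The scheme is *secure* if, for every fixed string of $\operatorname{poly}(D)$ bits, circuits of size $\operatorname{poly}(D)$ distinguish its encryptions from encryptions of zeros with advantage at most $D^{-\Omega(1)}$.

**Lemma 2.** *Secure lock schemes exist with the following parameters. In the last row, security holds for up to $n^s$ encryptions.*

| Assumption | $D$ | $B$ | $\rho$ | $F$ |
|---|---|---|---|---|
| LWE | $(n+1)^2$ | $\operatorname{poly}(n)$ | $\operatorname{poly}(n)$ | $\operatorname{poly}(n)$ |
| Subexponential LWE | $2^{o(n^\beta)}$ | $D^{o(1)}$ | $1/20$ | $\sqrt D$ |
| Local generators | $n+1$ | $O_s(1)$ | $O_s(1)$ | $\sqrt D$ |

### 4.3 A Hard Environment

The environment has a branching parameter $K$ and a growth parameter $g$. We use two choices:

- **Growing rewards:** $K=10$ and $g=3(1+\rho)/\gamma^2$, with any lock scheme.
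- **Flat rewards:** $K=10D$ and $g=1$, with $\rho=1/20$ and $\gamma\ge0.9$.

Set
$$c_\ell=\frac{g^{\ell-k}}{\max(1,\rho)}\quad(0\le\ell\le k),\qquad \theta=\frac{10B^2}{10B^2+\Gamma-1}.$$

**Transitions.** The starting state is uniform over the roots of $M$ independently generated *tasks*. A task is a tree of *rooms* at levels $0,\dots,k$.

A room consists of an entrance state and $B$ second states. Each state offers $B$ options and a quit action, which leads to an absorbing state. Option $j$ at the entrance leads to second state $j$. At level $\ell<k$, each option at a second state leads uniformly to one of its own $K$ rooms at level $\ell+1$. At level $k$, it leads to the absorbing state. Every trajectory therefore has at most $k$ chance moves.

**Rewards.** There is one independent key for each of the $2k+2$ depths of the tree, shared by all tasks. Every state in a room carries a lock under the key of its depth. An option at level $\ell$ earns $c_\ell$ times its payoff. Quitting and the absorbing state earn zero.

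These rewards are linear and bounded by $1$. The feature of option $j$ is $c_\ell x_j/F$, placed in the block of coordinates belonging to its depth. The vector $w^E$ is $F$ times the concatenation of the key vectors. Thus $d=(2k+2)D$ and $W=F^2\sqrt{2k+2}$.

**Hidden labels.** The first room of a task is *dead* with probability $1/10$ and *live* otherwise. A live room at level $\ell<k$ is independently a *decoy* with probability $\theta$ and *real* otherwise. Live rooms at level $k$ are real.

- In a dead room, all locks encrypt $0$, and all rooms below it are dead.
- A live room has a marked path of two options. The two locks on this path encrypt $1$, and its other locks encrypt $0$.
- In a real room, the marked path follows the true options. All rooms below it are dead.
- In a decoy, the marked path is uniform in $[B]^2$. Of the $K$ rooms at its end, a uniformly random tenth are dead and the rest are live. Rooms at the ends of other paths are dead.

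The learner sees the locks through the features, but it does not see the labels. Let $\pi^\circ$ follow the marked paths and quit everywhere else.

**Lemma 3.** *With growing rewards, $\pi^\circ$ is optimal, and every live room at level $\ell$ has value at least $c_\ell$. With flat rewards, the same holds provided that at least $0.8K$ rooms at the end of each decoy's marked path are real.*

**The teacher.** The acceptance rule is fixed and depends only on the rewards received:
$$\kappa(\xi)=\begin{cases}1/\Gamma&\text{if the last two nonzero rewards of }\xi\text{ are both positive},\\ 1&\text{otherwise.}\end{cases}$$

For fixed keys, let $\mathbb Q$ be the joint law of one task and a rollout of $\pi^\circ$, reweighted by $\kappa$. The *route* of the rollout is its sequence of actions and chance outcomes. Let $\mathcal E$ be the event that it plays no option at level $k$.

**Lemma 4.** *We have $\mathbb Q(\mathcal E^c)\le10(10B^2)^k/\Gamma^{k+1}$. Moreover, $\mathbb Q(\cdot\mid\mathcal E)$ can be sampled as follows.*

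1. *Draw the route from a law that does not depend on the keys.*
2. *Generate the locks in order of depth, as fresh encryptions. The bits encrypted at each depth depend only on the route, independent coins, and keys and locks of smaller depth.*

This ordering lets us remove the information in the locks one depth at a time, starting from the deepest.

### 4.4 Lower Bound for Efficient Learners

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. In each case below there is a sequence of random instances, of size polynomial in $d\to\infty$, and a nonadaptive $\Gamma$-selective teacher, such that every efficient learner has $\operatorname{gap}(\pi^L)\ge\epsilon$ with probability $1-o(1)$.*

*(a) Assume LWE. For any fixed $k$ and $\delta>0$, this holds with*
$$d,\ W,\ 1/\epsilon\le\Gamma^\delta,\qquad N\le\Gamma^{k+1-\delta}.$$

*(b) Assume subexponential LWE and $\gamma\ge0.9$. For any fixed $k$ and $c,\delta>0$, it holds with*
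$$\Gamma=\lceil d^c\rceil,\qquad W\le d,\qquad\epsilon=\tfrac12,\qquad N\le\Gamma^{k+1-\delta}.$$

*(c) Assume local generators. For every $p$ there is a constant $\Gamma$ for which it holds with*
$$k=O(\log d),\qquad W\le d,\qquad\epsilon=1/d,\qquad N\le d^p.$$

Part (a) shows that the exponent in Theorem 1(a) is exact for every $k$. On these instances, RobustMCE uses $\Gamma^{k+1+O(\delta)}$ demonstrations, while the learner of Proposition 1 uses $\Gamma^{1+O(\delta)}$.

Part (b) applies even at constant accuracy and bias $d^{0.01}$. Since $k$ is arbitrary, no fixed polynomial in $d$ bounds the number of demonstrations that an efficient learner needs. Part (c) rules out every bound of the form $f(\Gamma)\operatorname{poly}(d,k,W,1/\epsilon)$, whatever the function $f$.

## 5 Inserting Teaching Setting

An inserting teacher leaves most of the data unbiased, but it may draw the rest from very rare tasks. One chance move is then enough to create a loss that persists at any given polynomial sample size.

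**Theorem 3.** *Fix $\alpha\in(0,1/2]$.*

*(a) An efficient feature-matching learner has $\mathbb E\operatorname{gap}(\pi^L)\le4h\alpha+2hW/\sqrt N$ against every $\alpha$-inserting teacher.*

*(b) Assume subexponential LWE and $\gamma\ge0.9$. For every $p$, there are random instances of size $\operatorname{poly}(d)$, with $k=1$ and $W\le d$, and an $\alpha$-inserting teacher, such that every efficient learner given $N\le d^p$ demonstrations has $\mathbb E\operatorname{gap}(\pi^L)\ge\alpha/5-o(1)$.*

Part (a) is the usual feature-matching argument and holds even for falsified trajectories. Hence, for fixed $\gamma$, extra optimal demonstrations can harm an efficient learner as much as forged ones, up to a constant factor. The proof is in Appendix C.

## 6 Related Work

**Teaching by demonstration.** Cakmak and Lopes [2012] and Brown and Niekum [2019] choose informative sets of demonstrations. Kamalaruban et al. [2019] and Yengera et al. [2021] choose them sequentially. These works bound the benefit of helpful selection, whereas we bound the harm of arbitrary bounded selection. Our constraint on acceptance probabilities is a standard model of sampling bias [Aronow and Lee, 2013].

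**Robust imitation.** Fickinger et al. [2020] construct trajectories that manipulate maximum entropy IRL. Liu et al. [2022] study behavioral cloning with outliers. Viano et al. [2021] study MCE-IRL when teacher and learner have different dynamics, and their error bounds depend on the mismatch. Our teacher is optimal for the learner's own dynamics, so the error can vanish and the obstacle is computational.

**Fast rates.** For unbiased demonstrations, Foster et al. [2024] prove fast rates for behavioral cloning, and Schlaginhaufen and Kamgarpour [2026] do so for entropy-regularized IRL. The latter also show that the empirical likelihood and feature-matching objectives differ under stochastic dynamics, where the likelihood problem is nonconvex. Sakaue et al. [2025] obtain $O(d\log N)$ regret for inverse linear optimization with a second-order method and a self-bounding argument. This essentially covers $k=0$ in Theorem 1, and our proof follows that pattern once Lemma 1 is available. The new ingredient is the weighting across chance moves.

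**Computational barriers.** Computational–statistical gaps are known for reinforcement learning with linear value functions [Kane et al., 2022], misspecified imitation [Rohatgi et al., 2025], and halfspaces with bounded label noise [Diakonikolas et al., 2022]. Our instances involve no exploration, misspecification, or incorrect actions.

The locks adapt known ideas. Decryption by a union of halfspaces comes from Klivans and Sherstov [2009] and Daniely and Vardi [2021]. The lock with $\rho=1/20$ uses the inner-product protocol of Aaronson and Wigderson [2009], encoded as vectors in the manner of Abboud et al. [2017]. Our contribution is the environment and selection rule that keep the keys hidden while an optimal teacher repeatedly uses them.

## 7 Conclusions

MCE-IRL can be made robust to bounded selection by giving more weight to decisions that follow random transitions. Each such transition costs a factor $\Gamma$ in demonstrations. Under LWE, no efficient learner avoids this cost.

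The results concern linear rewards and optimal teachers, and the matching exponent is asymptotic in $\Gamma$. We have not determined whether a small constant bias with $\gamma\Gamma\ge1$, such as $\Gamma=2$, permits an efficient learner using $\operatorname{poly}(d,k,1/\epsilon)$ demonstrations.

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

Let $V^*_w$ and $Q^*_w$ be the optimal value functions for the reward $\langle w,\phi\rangle$. For $w\in\mathcal W$, define
$$f_w(\xi)=\frac1{2h^2}\sum_\tau\gamma^\tau\big(V^*_w(s_\tau)-Q^*_w(s_\tau,a_\tau)\big).$$
This lies in $[0,1]$ and is $1$-Lipschitz in $w$. By telescoping, $2h^2\,\mathbb E_Pf_w$ is the suboptimality of $\pi^E$ under $w$.

Let $\mathcal W_N=\{w\in\mathcal W:f_w(\xi_t)=0\text{ for all }t\}$, which contains $w^E$. The learner minimizes its worst suboptimality over $\mathcal W_N$. Since $\pi^E$ is one of its candidates,
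$$\operatorname{gap}(\pi^L)\le2h^2\max_{w\in\mathcal W_N}\mathbb E_Pf_w.$$

Take a $1/N$-net $\mathcal N\subset\mathcal W$ of size at most $(1+2NW)^d$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\sum_{i\le t}\Big(\tfrac12\mathbb E_{Q_i}f_w-f_w(\xi_i)\Big)$$
is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-1/N$ every $w\in\mathcal N$ satisfies
$$\frac N\Gamma\,\mathbb E_Pf_w\le\sum_t\mathbb E_{Q_t}f_w\le2\sum_tf_w(\xi_t)+2\log(N|\mathcal N|).$$

A net point within $1/N$ of $\mathcal W_N$ has $\sum_tf_w(\xi_t)\le1$. Hence every $w\in\mathcal W_N$ has
$$\mathbb E_Pf_w\le\frac{1+2\Gamma\big(1+\log(N|\mathcal N|)\big)}N.$$
The failure event adds at most $2h/N$ to the expected gap. ∎

### A.2 Proof of Lemma 1

Write $\pi=\pi_\lambda$. Let $\psi(s)$ and $\psi(s,a)$ be its expected discounted feature sums from $s$ and from $(s,a)$. Differentiating the soft Bellman equations gives
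$$\nabla_\lambda\log\pi_\lambda(a\mid s)=\psi(s,a)-\psi(s).$$

Put $\tau_0=0$. Let $\tau_j$ be the time just after the $j$th chance move, or $\infty$ if there is none. Terms multiplied by $\gamma^\infty$ are zero. Then
$$2hC\,u=\sum_{j=0}^k\Lambda^jv_j,\qquad v_j=\sum_{\tau_j\le\tau<\tau_{j+1}}\gamma^\tau\big(\psi(s_\tau,a_\tau)-\psi(s_\tau)\big).$$

Every move in the $j$th stretch except the last is deterministic, so the sum telescopes to
$$v_j=\gamma^{\tau_j}\big(\widetilde\psi_j-\psi(s_{\tau_j})\big).\tag{1}$$
Here $\widetilde\psi_j$ is the expected discounted feature sum of the policy that starts at $s_{\tau_j}$, replays the actions of the stretch, and then follows $\pi$.

Since $\tau_j\ge j$, we get $\|v_j\|\le2h\gamma^j$. The policy $\pi$ maximizes $\lambda$-reward plus discounted entropy, and that entropy lies in $[0,h\log|\mathcal A|]$. Therefore $\langle\lambda,v_j\rangle\le\gamma^jh\log|\mathcal A|$. Summing over $j$ proves the two pointwise claims.

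Let $G(s)=V^*_{w^E}(s)-\langle w^E,\psi(s)\rangle\in[0,2h]$. Define
$$Y_j=\gamma^{\tau_j}G(s_{\tau_j})\quad(j\ge0),\qquad \bar Y_j=\gamma^{\tau_j}\sum_{s'}T(s'\mid s_{\tau_j-1},a_{\tau_j-1})\,G(s')\quad(j\ge1).$$
The replayed actions are optimal, so the policy in (1) loses value only after it switches to $\pi$. Thus $\langle w^E,v_j\rangle=Y_j-\bar Y_{j+1}$. It follows that $\langle w^E,u\rangle=Y-\bar Y$, where
$$Y=\frac1{2hC}\sum_{j=0}^k\Lambda^jY_j\in[0,1],\qquad\bar Y=\frac1{2hC}\sum_{j=1}^k\Lambda^{j-1}\bar Y_j\in[0,1].$$

Under $P$, the Markov property gives $\mathbb E_P\bar Y_j=\mathbb E_PY_j$. Put $Z=\mathbb E_P\kappa\le1$. Both variables are nonnegative, so
$$\mathbb E_Q\bar Y_j\le Z^{-1}\mathbb E_P\bar Y_j=Z^{-1}\mathbb E_PY_j\le\Gamma\,\mathbb E_QY_j.$$

Set $y=\mathbb E_QY$. Summing gives $\mathbb E_Q\bar Y\le(\Gamma/\Lambda)y$, which is the first-moment bound. The second-moment bound follows from $(Y-\bar Y)^2\le Y+\bar Y$. Finally,
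$$\operatorname{gap}(\pi)=\mathbb E_PY_0\le\Gamma\,\mathbb E_QY_0\le2hC\Gamma y.\qquad∎$$

### A.3 Proof of Theorem 1

Put $\Phi_t=b_t^\top\Sigma_t^{-1}b_t$, $m_t=u_t^\top\Sigma_t^{-1}b_t$, and $r_t=u_t^\top\Sigma_t^{-1}u_t$. Lemma 1 gives $m_t\le1/(2N)$. By the Sherman–Morrison formula,
$$\Phi_{t+1}-\Phi_t=\frac{2m_t+r_t-m_t^2}{1+r_t}\le\frac1N+\log(1+r_t).$$

Since $1+r_t=\det\Sigma_{t+1}/\det\Sigma_t$ and $\|u_t\|\le1$, summing gives $\Phi_{N+1}\le L_N$. Cauchy–Schwarz now yields
$$\sum_t\langle w^E,u_t\rangle\le\sqrt{\Phi_{N+1}\cdot (w^E)^\top\Sigma_{N+1}w^E}\le\sqrt{L_N\Big(1+\sum_t\langle w^E,u_t\rangle^2\Big)}.$$

Apply Lemma 1 conditionally on the past in each round, obtaining numbers $y_t$. Let $S=\sum_t\mathbb Ey_t$ and $\eta=1-\Gamma/\Lambda$. Jensen's inequality gives $\eta S\le\sqrt{L_N(1+2S)}$. Whether $S\le1$ or $S>1$, this implies $S\le3L_N/\eta^2$. Hence
$$\mathbb E\operatorname{gap}(\pi^L)\le\frac{6hC\Gamma L_N}{\eta^2N}.$$

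In case (a), $\eta=1/(k+2)$ and $C\le e(k+1)\Gamma^k$. In case (b), $\eta=(1-\gamma\Gamma)/2$ and $C\le2/(1-\gamma\Gamma)$. ∎

## B Proof of the Lower Bound

### B.1 Proof of Lemma 2

For the first two schemes, start from the encryption
$$(\mathbf a,v),\qquad v=\langle\mathbf a,\mathbf s\rangle+e+b\lfloor q/2\rfloor\pmod q.$$
Let $I$ be the set of residues in $[q/4,3q/4]$. Then $b=1$ exactly when $v-\langle\mathbf a,\mathbf s\rangle\in I$. Each lock below is computed from $(\mathbf a,v)$ in time $\operatorname{poly}(D)$, so its security follows from the corresponding LWE assumption.

**LWE.** Using representatives in $[0,q)$, regard $y=v-\langle\mathbf a,\mathbf s\rangle$ as an integer. It lies in $[-nq^2,q]$. Include one option for each integer $j$ in this interval whose residue is in $I$, with payoff $1-2(y-j)^2$.

This payoff is linear in $w=(1,\mathbf s)\otimes(1,\mathbf s)$. It equals $1$ if $j=y$ and is at most $-1$ otherwise. The option $j=y$ is present exactly when $b=1$. All parameters are polynomial in $n$.

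**Subexponential LWE.** Fix $\beta'\in(1-\beta,1/2)$. After padding with zeros, split $\mathbf s$ and $\mathbf a$ into $n_1=\lceil n^{\beta'}\rceil$ blocks of length $n_2=\lceil n/n_1\rceil$. Let $\mathbf S(X)$ and $\mathbf A(X)$ be the vector polynomials over $\mathbb F_q$ of degree less than $n_1$ that interpolate the blocks at $1,\dots,n_1$. The polynomial $f^*=\langle\mathbf A,\mathbf S\rangle$ has degree at most $2n_1-2$, and
$$\sum_{i=1}^{n_1}f^*(i)=\langle\mathbf a,\mathbf s\rangle.$$

Include one option for each polynomial $f$ of degree at most $2n_1-2$ with $v-\sum_if(i)\in I$. There are $B=|I|\,q^{2n_1-2}$ options, and $f^*$ is among them exactly when $b=1$.

Index coordinates by $(z,\mathbf y)\in\mathbb F_q\times\mathbb F_q^{n_2}$, so that $D=q^{n_2+1}$. With $\rho=1/20$, set
$$w_{z,\mathbf y}=\mathbf 1\{\mathbf S(z)=\mathbf y\},\qquad (x_f)_{z,\mathbf y}=\frac{(1+\rho)\,\mathbf 1\{\langle\mathbf A(z),\mathbf y\rangle=f(z)\}-\rho}{q}.$$
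Both vectors have norm at most $\sqrt D$, and
$$\langle w,x_f\rangle=(1+\rho)\Pr_z[f(z)=f^*(z)]-\rho.$$

This is $1$ for $f=f^*$. For any other $f$, the agreement probability is at most $2n_1/q=o(1)$, so the payoff lies in $[-\rho,0)$ for large $n$. The choice of $\beta'$ gives $\log B=o(\log D)$ and $\log D=o(n^\beta)$.

**Local generators.** Draw a tuple $S$ and put $v=f(\mathbf s_S)\oplus b\oplus1$. Include one option for each $j\in\{0,1\}^r$ with $f(j)=v$. Its payoff is $1-2\operatorname{dist}(j,\mathbf s_S)$, where the distance is Hamming distance. This is linear in $w=(1,\mathbf s)$.

Pad the list to $B=2^r$ with options of payoff $-1$, and take $\rho=2r$. The pattern $\mathbf s_S$ is present exactly when $b=1$. All norms are at most $\sqrt D$ for large $n$. The lock is computed from $(S,v)$, which gives security. ∎

### B.2 Proof of Lemma 3

Quitting is always possible, so every optimal value is nonnegative. At a state off the marked paths, all present and future options have negative reward. Quitting is optimal there and has value zero.

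In a real room, each marked option earns $c_\ell$, and no alternative has positive value. The room has value $(1+\gamma)c_\ell$.

In a decoy, leaving the marked path earns at most $c_\ell$ and has continuation value zero. With growing rewards, use induction downward from level $k$. From either marked state, following the path is worth at least
$$c_\ell(-2\rho+0.9\gamma^2g)>c_\ell.$$
With flat rewards, $c_\ell=1$, and following the path is worth at least
$$-2\rho+0.8\gamma^2(1+\gamma)>1.1.$$
In both cases the marked action is optimal. ∎

### B.3 Proof of Lemma 4

A rollout from a dead first room is always accepted, so the mean acceptance probability is at least $1/10$. Playing at level $k$ requires $k$ successive decoys, and such a rollout is accepted with probability $1/\Gamma$. Thus $\mathbb Q(\mathcal E^c)\le10\theta^k/\Gamma$. The first claim follows from $\theta\le10B^2/\Gamma$.

Now consider a route whose last played room is at level $\ell<k$. All earlier rooms on it are decoys. Their marked paths and chance outcomes are independent of the keys, and $\kappa$ depends only on the last played room.

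Condition on entering that live room. Let $J\in[B]^2$ be the options played, $x$ the pair of locks encountered, and $o\in[K]$ the next chance outcome. Write $J^*(x)$ for the pair of true options. Let $\mathsf E(dx)$ be the law of two fresh encryptions of $1$ under the two relevant keys.

Before selection, the probability of $(J,x,o)$ followed by quitting is the sum of a real and a decoy contribution:
$$\left[(1-\theta)\,\mathbf 1\{J=J^*(x)\}+\frac{\theta}{10B^2}\right]\frac{\mathsf E(dx)}K.$$
Selection divides this by $\Gamma$ exactly when $J=J^*(x)$. The definition of $\theta$ gives $1-\theta=(\Gamma-1)\theta/(10B^2)$. After selection, the weight is therefore
$$\frac{\theta}{10B^2}\cdot\frac{\mathsf E(dx)}K\qquad\text{for every }J\text{ and }x.\tag{2}$$

By (2), the law of the route does not depend on the keys. Given the route, the two locks are fresh encryptions of $1$. Given these locks as well, the room is real with probability $(1-1/\Gamma)\,\mathbf 1\{J=J^*(x)\}$.

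The bits inside the room are the same for both types: $1$ along $J$ and $0$ elsewhere. Its type can thus be drawn after its locks, and it affects only greater depths.

All parts of the task hanging off the route follow the original generation rule, conditioned on each visited room being live or dead as the route indicates. That rule already proceeds in order of depth. In particular, the bits at the second states of a real room depend only on the true option at its entrance. The remaining route, which quits immediately, corresponds to a task in which every bit is $0$. ∎

### B.4 Proof of Theorem 2

We may take $N$ as large as the statement allows, since a learner can ignore demonstrations. Put $M=\lceil(DNW/c_0)^4\rceil$. Step 4 chooses parameters for which the instance has size $\operatorname{poly}(D)$, security covers all its locks, $k=O(\log D)$, and
$$N(10B^2)^k=o(\Gamma^{k+1}).\tag{3}$$

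With flat rewards we will have $\theta=o(1)$. The condition in Lemma 3 then fails with probability at most $\operatorname{poly}(D)e^{-\Omega(D)}$, by a Chernoff bound and a union bound. In either regime, with probability $1-o(1)$, the policy $\pi^\circ$ is optimal and $\nu^{\pi^\circ}\ge0.8c_0$. We take $\pi^E=\pi^\circ$ and analyze the unconditioned construction. Discarding the exceptional instances changes probabilities by $o(1)$.

**Step 1: planting the demonstrations.** Fix the keys. Let $a_m$ be the acceptance probability of task $m$. Put $\bar a=\mathbb Ea_m\ge1/10$ and $\hat a=M^{-1}\sum_ma_m$. In the actual experiment, each demonstration comes from task $m$ with probability $a_m/(M\hat a)$.

Define a planted experiment by choosing $N$ distinct task indices uniformly. At those indices, draw independent task–rollout pairs from $\mathbb Q$. Draw the remaining tasks from the original law.

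On outcomes with distinct indices, the density of the actual experiment relative to the planted one is at least
$$(1-N^2/M)\,(\bar a/\hat a)^N.$$
Also, $(\bar a/\hat a)^N\ge1-10N(\hat a-\bar a)_+$, and in the planted experiment
$$\mathbb E(\hat a-\bar a)_+\le M^{-1/2}+N/M.$$
The two experiments are therefore at total variation distance $O(N/\sqrt M)=o(1)$. By Lemma 4 and (3), replacing $\mathbb Q$ with $\mathbb Q(\cdot\mid\mathcal E)$ costs another $o(1)$.

Let $\mathcal I$ be the set of undemonstrated tasks. For $m\in\mathcal I$, put $\sigma_m=1$ if its first room is live and $\sigma_m=-9$ otherwise. In the planted experiment these variables are independent, with mean $0$ and variance $9$. They are also independent of the routes.

**Step 2: erasing the locks.** For $0\le i\le2k+2$, let $\mathcal H_i$ be the joint law of $\sigma$ and the learner's input when every lock at depth greater than $i$ is replaced with a fresh encryption of $0$. The routes are left unchanged. Thus $\mathcal H_{2k+2}$ is the planted experiment.

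To compare $\mathcal H_i$ with $\mathcal H_{i-1}$, condition on:

- the demonstrated indices, the routes, and $\sigma$;
- all keys and locks at depths less than $i$;
- the bits to be encrypted at depth $i$;
- the keys and replacement locks at depths greater than $i$.

By Lemma 4 and the original generation rule, these are jointly independent of key $i$. The two laws then differ only in whether depth $i$ contains encryptions of a fixed bit string or encryptions of zeros. Security bounds the distinguishing advantage by $D^{-\Omega(1)}$.

Summing over the depths, polynomial-size circuits distinguish $\mathcal H_{2k+2}$ from $\mathcal H_0$ with advantage $o(1)$.

**Step 3: bounding the learner's value.** Let $\psi_m$ be the expected discounted feature sum of the learner's output from the root of task $m$. It has norm at most $h$ and is computable in polynomial time without the keys. Consider
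$$U=\Big\|\frac1M\sum_{m\in\mathcal I}\sigma_m\psi_m\Big\|.$$

Under $\mathcal H_0$, given $\mathcal I$, the learner's input is independent of $\sigma$. Hence $\mathbb EU^2\le9h^2/M$, and $U\le hM^{-1/4}$ with probability $1-o(1)$. This event is efficiently testable from the input and $\sigma$. By Steps 1 and 2, it also has probability $1-o(1)$ in the actual experiment.

Every policy has nonpositive value on a dead task. Therefore $\langle w^E,\psi_m\rangle\le\sigma_m\langle w^E,\psi_m\rangle$ for all $m\in\mathcal I$. With probability $1-o(1)$,
$$\nu^{\pi^L}\le\frac{hN}M+WU\le\frac{2hc_0}D=o(c_0),$$
and so $\operatorname{gap}(\pi^L)\ge c_0/2$.

**Step 4: parameters.**

*(a)* Use the first lock scheme and growing rewards, with $\epsilon=c_0/2$. For fixed $k$, the quantities $d$, $W$, $B$, and $1/c_0$ are polynomial in $n$ and independent of $\Gamma$. Take $\Gamma$ to be a sufficiently large power of $n$. Then (3) and the stated bounds hold.

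*(b)* Use the second scheme and flat rewards. Here $c_0=1$ and $W=D\sqrt{2k+2}\le d$. Since $B=d^{o(1)}$ and $\Gamma=\lceil d^c\rceil$, we have $\theta=o(1)$ and (3).

*(c)* Use the third scheme with $s=4p+26$ and growing rewards. This fixes the constants $B$, $\rho$, and $g$. Take $k=\lfloor c'\log n\rfloor$, with $c'>0$ small enough that $1/c_0$ and the number of states per task are at most $\sqrt n$ for large $n$. Then choose a constant $\Gamma$ such that $(\Gamma/(10B^2))^k\ge n^{p+2}$.

For large $n$ we have $N\le n^{p+1}$, so (3) holds. Also $D,W\le d\le n^2$, so $M\le n^{4p+24}$ and there are fewer than $n^s$ locks. Finally, $c_0/2\ge1/d$.

In all three cases the instance has size $\operatorname{poly}(D)$. ∎

## C Proof of Theorem 3

**Upper bound.** Define $\|v\|_{\mathcal W}=\max_{w\in\mathcal W}\langle w,v\rangle$. Let $\mu^\pi$ be the expected discounted feature sum of $\pi$, and let $\hat\mu$ be the average discounted feature sum of the demonstrations.

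Couple the data with an unbiased sample in which each trajectory is replaced with probability $\alpha$. This gives
$$\mathbb E\|\hat\mu-\mu^{\pi^E}\|_{\mathcal W}\le2h\alpha+hW/\sqrt N.$$
Minimizing $\|\mu^\pi-\hat\mu\|_{\mathcal W}$ is a convex program over occupancy measures. By the triangle inequality, its solution has gap at most $2\|\hat\mu-\mu^{\pi^E}\|_{\mathcal W}$.

**Lower bound.** Use one key of the second lock scheme and an independent uniform sign $\zeta$. Let $\omega=\alpha/(1-\alpha)\le1$ and $M=(DN)^6$. With probability $1-\omega$, the starting state is absorbing. Otherwise it is one of $M$ *forks*, chosen uniformly.

At a fork, action $a\in\{\pm1\}$ earns $a\zeta/5$ and leads uniformly to one of two states belonging to that fork and action. Each of these states carries a lock. The agent quits or takes one payoff, and is then absorbed. This reward is linear with $d=D+1$ and $W\le d$.

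Choose $\sqrt M$ forks uniformly as *traps*. In each trap, one uniformly chosen lock behind action $-\zeta$ encrypts $1$. All other locks encrypt $0$. The optimal action at an ordinary fork is $\zeta$. At a trap it is $-\zeta$, because $-1/5+\gamma/2>1/5$.

An inserted demonstration starts at a uniform trap, takes action $-\zeta$, reaches the lock encrypting $0$, and quits. This is a trajectory of the optimal policy.

In each round, an unbiased demonstration from a fork has probability $(1-\alpha)\omega=\alpha$, the same as an inserted one. With probability $1-o(1)$, no fork is repeated and no unbiased demonstration visits a trap. Up to $o(1)$ in total variation, the routes are therefore independent of $\zeta$: each nontrivial route has a uniform fork, a uniform action, and a uniform chance outcome.

The routes and encrypted bits are independent of the key. By security, we may replace every lock with an encryption of $0$, even against a distinguisher that knows $\zeta$. After this replacement, the learner's entire input is within $o(1)$ of being independent of $\zeta$. Its expected frequency of playing $-\zeta$ at the forks is then $1/2\pm o(1)$.

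This frequency is efficiently computable given $\zeta$, so the same estimate holds in the actual environment. Each such action at an ordinary fork loses at least $2/5$, and traps form a vanishing fraction of the forks. Hence
$$\mathbb E\operatorname{gap}(\pi^L)\ge\omega\Big(\frac12-o(1)\Big)\frac25\ge\frac\alpha5-o(1).\qquad∎$$
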